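# Minimax learning rates in the Parzen window model of semi-supervised regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lv and Feng studied regression under a source condition of order $r\in(0,1]$, defined by the integral operator of the squared input density. For a $\tau$-Hölder density on a subset of $\mathbb R^d$ and $m$ labeled examples, they gave the rate $m^{-r/(2r+2+d/\tau)}$. We show that the capacity independent minimax rate under their hypotheses is $m^{-r/\max\{2r+1,\,2-2r\}}$. For $r\ne1/4$ this holds with any number of unlabeled examples. At $r=1/4$ it holds with polynomially many, and otherwise up to a logarithmic factor. When $r<1/2$, ridge regression, with or without Parzen weights, misses the optimal rate by a power of $m$.

*Keywords:* Semi-supervised learning; Parzen windows; Reproducing kernel Hilbert spaces; Minimax rates

## 1. Introduction

Unlabeled inputs reveal the marginal distribution, so their value for regression depends on how the target function is tied to that distribution. Minimax theory has made this precise for several models [9,15]. In the model of Lv and Feng [11], the regularity of the target is measured with extra weight where inputs are dense. Their algorithm estimates the weight by Parzen windows of the following type.

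**Definition 1** ([11]). A continuous $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is a *basic window function* if $\int\Phi(x,t)\,dt=1$ for all $x$, and $|\Phi(x,t)|\le c_q(1+|x-t|)^{-q}$ for some $q>d+2$ and $c_q>0$.

Let $X\subset\mathbb R^d$ be compact, and let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Let $\rho$ be a distribution on $X\times\mathbb R$ with bounded outputs and regression function $f_\rho$, whose marginal $\rho_X$ has a density $p$. We observe independent examples $(x_i,y_i)_{i=1}^m$ from $\rho$ and $(x_i)_{i=m+1}^{m+n}$ from $\rho_X$. After rescaling, which affects only constants, we assume that
$$X\text{ has Lebesgue measure }1,\qquad K(x,x)\le1,\qquad |y|\le1 .$$
The algorithm of [11] is
$$f^\sigma_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m w_i(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad w_i=\frac{1}{(m+n)\sigma^d}\sum_{j=1}^{m+n}\Phi\Big(\frac{x_i}\sigma,\frac{x_j}\sigma\Big).\tag{1.1}$$

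**Assumption 1** ([11]). For some $0<\tau\le1$ and $c_p>0$, we have $p\le c_p$ and $|p(x)-p(t)|\le c_p|x-t|^\tau$ on $X$, and
$$\rho_X\{x:\operatorname{dist}(x,\mathbb R^d\setminus X)\le s\}\le c_p^2s^{2\tau}\qquad(s>0).$$

Put $V_p=\int p^2dx\in[1,c_p]$ and $d\nu=p^2dx/V_p$. We write $\|\cdot\|_2$, $\|\cdot\|_\rho$ and $\|\cdot\|_\nu$ for the $L^2$ norms of $dx$, $\rho_X$ and $\nu$ on $X$. Let $L_Kf=\int K(\cdot,t)f(t)\,d\nu(t)$ on $L^2_\nu$. Our source condition is
$$f_\rho=L_K^rg,\qquad\|g\|_\nu\le R,\qquad 0<r\le1.\tag{1.2}$$
Under Assumption 1 and the stronger requirement $g\in L^2_{\rho_X}$, Theorem 1 of [11] states that $\|f^\sigma_{\mathbf z,\lambda}-f_\rho\|_\rho\le C\log(2/\delta)\,m^{-r/(2r+2+d/\tau)}$ with confidence $1-\delta$.

When the source condition is defined by $\rho_X$ instead of $\nu$, ordinary ridge regression has the capacity independent rate $m^{-r/(2r+1)}$ [3,16,18]; see [2] for the use of unlabeled data in that setting. Condition (1.2) can be transferred to $\rho_X$ if $r\ge1/2$ or if $p$ is bounded below, and we claim no new exponent in those cases.

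The difficulty is the range $r<1/2$ with a density that may be small. Results on covariate shift [7,10,12], of which Liu and Guo [10] is the closest, control the error under the measure that defines $L_K$. Here that gives the weaker norm $\|\cdot\|_\nu$. One can convert by means of
$$\int|h|\,d\rho_X\le\|hp\|_2\le\sqrt{c_p}\,\|h\|_\nu,\tag{1.3}$$
but for a bounded estimator this turns even the rate $m^{-r/(2r+1)}$ into only $m^{-r/(4r+2)}$.

Our main result is as follows. Set
$$\theta=\frac{r}{\max\{2r+1,\,2-2r\}},\qquad \Lambda_m=\begin{cases}1,&r\ne1/4,\\(\log em)^{5/6},&r=1/4.\end{cases}$$

**Theorem 1.** *Assume $p\le c_p$ and (1.2). For every $n\ge0$ and $0<\delta<1$, the estimator $f_{\mathbf z}$ of Section 2 satisfies, with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho\le C\Lambda_m\Big(\frac{\log(2/\delta)}m\Big)^{\theta}.$$
*The estimator does not depend on $\delta$, and $C$ depends only on $r,R,c_p$.*

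The exponent exceeds that of [11] for all $r,\tau,d$, and neither Hölder continuity nor the boundary condition is needed. With enough unlabeled data, Parzen windows yield a closed-form estimator that also removes the logarithm.

**Theorem 2.** *Let Assumption 1 and (1.2) hold with $r\le1/2$, and let $\Phi$ be a basic window function. If $n\ge m^{2+d/\tau}$ and $\sigma=n^{-1/(2\tau+d)}$, then the estimator (2.3) satisfies*
$$\mathbb E\|f^\sigma_{\mathbf z}-f_\rho\|_\rho^2\le Cm^{-2\theta},$$
*where $C$ depends only on $r,R,c_p,d,q,c_q$.*

For the converse, take $X=[0,1]^d$, $R>0$, and $c_p$ larger than a constant depending on $d$. Call $(K,\rho)$ *admissible* if Assumption 1 holds and $f_\rho=L_K^rg$ with $\|g\|_\infty\le R$. Such pairs satisfy all hypotheses of [11].

**Theorem 3.** *The following hold with constants $c>0$ independent of $m$ and $n$.*

(i) *Let $0<r\le1$. For each $m$ there are $K$ and $p$ with the following property. Every estimator $\hat f$, even one that knows $p$, has $\|\hat f-f_\rho\|_\rho\ge cm^{-\theta}$ with probability at least $1/8$ for some admissible $(K,\rho)$ with density $p$.*

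(ii) *Let $r<1/2$. Suppose that $\Phi\ge0$ and that, for some $c_\Phi>0$, $\Phi(x,t)\ge c_\Phi$ whenever $|x-t|\le c_\Phi$. For each $m\ge2$ there is an admissible pair such that*
$$\mathbb E\|f^\sigma_{\mathbf z,\lambda}-f_\rho\|^2_\rho\ge cm^{-r}$$
*for all $n\ge0$ and all deterministic $\sigma,\lambda>0$. The same holds for unweighted ridge regression.*

Since $r<2\theta$ when $r<1/2$, part (ii) shows that a new algorithm is necessary.

The proof of Theorem 1 separates a sample error from an approximation error. Its main step is to cover a ball of $\mathcal H_K$ by convex cells that are small in $L^2(dx)$, and to represent each cell by its element of least empirical Huber loss. The optimality condition then bounds the empirical error by a product of an $L^2_\nu$ norm and an $L^2(dx)$ norm, without any knowledge of $p$.

Several ingredients are classical: smallest representatives come from optimal recovery [13], the loss from Huber [8], selection from a data-dependent net from skeleton estimation [4], and the median of blocks from [14]. Theorem 2 uses the predictor of Forster and Warmuth [6].

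Section 2 defines the algorithms. Sections 3 and 4 treat the sample and approximation errors. Section 5 proves Theorem 3, and Section 6 proves Theorems 1 and 2.

## 2. Learning algorithms without and with density estimators

### 2.1. An algorithm for arbitrary $n$

Define $T$ on $\mathcal H_K$ by $\langle Th,h\rangle_K=\|h\|_2^2$. Its trace is $\int_X K(x,x)\,dx\le1$, so its positive eigenvalues, in decreasing order, satisfy $\gamma_j\le1/j$. Let $e_j$ be corresponding orthonormal eigenvectors. Put $h^{(j)}=\sqrt{\gamma_j}\langle h,e_j\rangle_K$, with $h^{(j)}=0$ beyond the rank of $T$. Then $\|h\|_2^2=\sum_j(h^{(j)})^2$.

For $1/2\le s\le1$, let $\mathcal B_s=\{T^{s-1/2}u:\|u\|_K\le1\}$, so that $\mathcal B_{1/2}$ is the unit ball.

**Definition 2.** For an integer $D\ge1$, an *$(s,D)$-cell* is a nonempty set of the form
$$\{h\in\mathcal B_s:\ z_j\le D^{s+1/2}h^{(j)}\le z_j+1\text{ for }j\le D\},\qquad z\in\mathbb Z^D.$$

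The cells cover $\mathcal B_s$. They are convex and weakly compact, hence compact in $C(X)$ because the unit ball is equicontinuous.

Let $\pi_H$ denote truncation to $[-H,H]$, and let $\psi_H(u)=\int_0^u\pi_H(t)\,dt$. Given $\mathbf x\in X^\ell$, identify functions with their vectors of values and put $\langle u,v\rangle_\ell=\ell^{-1}\sum_iu_iv_i$.

For a cell $\mathcal A$ and $B>0$, let $\zeta$ minimize $\sum_i\psi_H(\zeta(x_i))$ over $B\mathcal A$. The first-order condition is $\langle\pi_H\zeta,\eta-\zeta\rangle_\ell\ge0$ for $\eta\in B\mathcal A$. Since $(\pi_Ha-\pi_Hb)^2\le(\pi_Ha-\pi_Hb)(a-b)$, it gives
$$\|\pi_H\eta-\pi_H\zeta\|_\ell^2\le\langle\pi_H\eta,\eta-\zeta\rangle_\ell\qquad(\eta\in B\mathcal A).\tag{2.1}$$
If $\eta$ is another minimizer, the right side is nonpositive. Thus the vector
$$v(\mathcal A,B,H)=\pi_H\zeta\in\mathbb R^\ell$$
is uniquely defined. By uniqueness and compactness it is continuous in $\mathbf x$, and permuting the points permutes its entries.

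For even $\ell\ge2$, set
$$\varepsilon=\Lambda_\ell^2\ell^{-2\theta},\quad D=\lceil\ell\varepsilon\rceil,\quad s=\max\{r,\tfrac12\},\quad t_k=2^{-k}/D,\quad B_0=c_pRD^{s-r}.$$
If $r\ge1/2$, let $J=0$. Otherwise let $J\ge0$ be the least integer with $t_J^r\le\varepsilon$. With $\beta=|2r-\frac12|$, define for $1\le k\le J$
$$D_k=\begin{cases}\lceil 2^{-k\beta}D\rceil,&r>1/4,\\ \lceil D/J\rceil,&r=1/4,\\ \lceil2^{-(J-k)\beta}D\rceil,&r<1/4,\end{cases}\qquad B_k=Rt_k^{r-1/2},\quad a_k=\sqrt{c_p}R(2t_k)^r,\quad H_k=\frac{a_k\ell}{D_k}.$$
We have $J\le C\log\ell$, $\ell\varepsilon\ge\ell^{1/3}$ and $\varepsilon\ge\ell^{-2r/(2r+1)}$. Hence
$$D+\sum_{k=1}^JD_k\le C\ell\varepsilon,\qquad D^{-2r}\le\varepsilon.\tag{2.2}$$

Let $I$ be the set of tuples $\alpha=(\mathcal A_0,\dots,\mathcal A_J)$ in which $\mathcal A_0$ is an $(s,D)$-cell and $\mathcal A_k$ is a $(\frac12,D_k)$-cell for $k\ge1$. Fix an element $h_{\mathcal A_0}$ of each $\mathcal A_0$, and put
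$$v^\alpha=\pi_1\Big(B_0h_{\mathcal A_0}+\sum_{k=1}^Jv(\mathcal A_k,B_k,H_k)\Big)\in[-1,1]^\ell .$$

The *block estimator* $\hat f_\ell$ uses $\ell$ examples. To predict at $x$, replace $x_\ell$ by $x$ and choose $\hat\alpha$ minimizing $\sum_{i\le\ell/2}(v_i^\alpha-y_i)^2$, breaking ties by a fixed order. Return $\hat f_\ell(x)=v_\ell^{\hat\alpha}$.

Finally, let $m_1=\lfloor m/2\rfloor$. For each odd $Q\le m_1/2$, form $Q$ disjoint blocks of size $2\lfloor m_1/(2Q)\rfloor$ from the first $m_1$ examples, and take the pointwise median of their block estimators. Among these medians and the zero function, $f_{\mathbf z}$ is the one with least squared error on the remaining labeled examples.

### 2.2. An algorithm with Parzen windows

Here the density estimator
$$\hat p(x)=\frac1{n\sigma^d}\sum_{j=m+1}^{m+n}\Phi\Big(\frac x\sigma,\frac{x_j}\sigma\Big)$$
is used to partition $X$. For this algorithm set
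$$\varepsilon_k=2^km^{-2\theta},\qquad\lambda=m^{2\theta-1},\qquad X_k=\{x\in X:\varepsilon_k<\hat p(x)\le2\varepsilon_k\}\qquad(k\ge0).$$
Define $T_k$ on $\mathcal H_K$ by $\langle T_kh,h\rangle_K=\int_{X_k}h^2dx$, and let $\Pi_k$ be its spectral projection for $(\lambda,\infty)$. The traces of the $T_k$ sum to at most $1$. Therefore
$$W=\Big\{\sum_k\mathbf 1_{X_k}\Pi_kh_k:h_k\in\mathcal H_K\Big\}$$
has dimension at most $1/\lambda$.

Given $x_0=x$, let $(P_{ij})_{i,j=0}^m$ be the orthogonal projection onto $\{(w(x_i))_{i=0}^m:w\in W\}$. We use the Forster–Warmuth predictor
$$f_{\mathbf z}^\sigma(x)=(1-P_{00})\sum_{j=1}^mP_{0j}y_j.\tag{2.3}$$

## 3. Sample error estimates

We first record a version of the classical entropy bound for ellipsoids.

**Lemma 1.** *There are at most $e^{5D}$ $(s,D)$-cells, and each has diameter at most $\sqrt5D^{-s}$ in $\|\cdot\|_2$.*

**Proof.** Every $h\in\mathcal B_s$ satisfies $\sum_jj^{2s}(h^{(j)})^2\le1$. The squared diameter of a cell is therefore at most $D\cdot D^{-2s-1}+4D^{-2s}$.

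If the cell with label $z$ contains $h$, then
$$\sum_{j\le D}(j/D)^s|z_j|\le D+\sqrt D\sum_{j\le D}j^s|h^{(j)}|\le2D.$$
The number of such labels is at most
$$e^{2D}\prod_{j\le D}\sum_{z\in\mathbb Z}e^{-(j/D)^s|z|}\le e^{2D}\prod_{j\le D}3(D/j)^s\le(3e^3)^D\le e^{5D}.\qquad\square$$

By (2.2), it follows that $\log|I|\le C\ell\varepsilon$.

**Proposition 1.** *The block estimator satisfies*
$$\mathbb E\|\hat f_\ell-f_\rho\|_\rho^2\le12\,\mathbb E\min_{\alpha\in I}\|v^\alpha-f_\rho\|_\ell^2+\frac{64\log|I|}\ell .$$

**Proof.** Put $u_i^\alpha=v_i^\alpha-f_\rho(x_i)\in[-2,2]$ and
$$S_\alpha=\sum_{i\le\ell/2}(u_i^\alpha)^2,\qquad S'_\alpha=\sum_{i>\ell/2}(u_i^\alpha)^2,\qquad Z_\alpha=\sum_{i\le\ell/2}u_i^\alpha(y_i-f_\rho(x_i)).$$
Conditionally on the inputs, Hoeffding's lemma gives $\mathbb Ee^{Z_\alpha/2-S_\alpha/8}\le1$. By Jensen's inequality, $\mathbb E\max_\alpha(2Z_\alpha-S_\alpha/2)\le4\log|I|$.

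Let $\alpha^*$ minimize $\|u^\alpha\|_\ell$. It depends only on the inputs, so $\mathbb EZ_{\alpha^*}=0$. The choice of $\hat\alpha$ gives $S_{\hat\alpha}-2Z_{\hat\alpha}\le S_{\alpha^*}-2Z_{\alpha^*}$, and thus
$$\mathbb ES_{\hat\alpha}\le2\mathbb ES_{\alpha^*}+8\log|I|.$$

Now swap each pair $x_i,x_{i+\ell/2}$ independently with probability $1/2$. This preserves the law of the inputs and swaps the corresponding entries of $u^\alpha$. For $a,b\in[0,4]$,
$$\tfrac12\big(e^{(b-3a)/8}+e^{(a-3b)/8}\big)=e^{-(a+b)/8}\cosh\frac{a-b}4\le e^{-(a+b)/8+(a-b)^2/32}\le1.$$
Hence $\mathbb Ee^{(S'_\alpha-3S_\alpha)/8}\le1$ for each $\alpha$, and
$$\mathbb ES'_{\hat\alpha}\le3\mathbb ES_{\hat\alpha}+8\log|I|\le6\mathbb ES_{\alpha^*}+32\log|I|.$$

Permuting the last $\ell/2$ inputs leaves $\hat\alpha$ unchanged, so $\mathbb ES'_{\hat\alpha}=\frac\ell2\mathbb E\|\hat f_\ell-f_\rho\|_\rho^2$. Since $S_{\alpha^*}\le\ell\|u^{\alpha^*}\|_\ell^2$, the claim follows. $\square$

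The corresponding bound for (2.3) is due to Forster and Warmuth [6]. We include the short argument.

**Lemma 2.** *Conditionally on the unlabeled data,*
$$\mathbb E\|f_{\mathbf z}^\sigma-f_\rho\|_\rho^2\le\inf_{w\in W}\|w-f_\rho\|_\rho^2+\frac{2\dim W}{m+1}.$$

**Proof.** Draw $(x_0,y_0)$ independently from $\rho$, and put $s_i=\sum_{j\ne i}P_{ij}y_j$. Then
$$((1-P_{ii})s_i-y_i)^2-((Py)_i-y_i)^2=(y_i^2-s_i^2)\big(1-(1-P_{ii})^2\big)\le2P_{ii}.$$
Average over $i=0,\dots,m$, using $\operatorname{tr}P\le\dim W$ and the fact that $Py$ is the least squares fit. By exchangeability,
$$\mathbb E(f^\sigma_{\mathbf z}(x_0)-y_0)^2\le\mathbb E(w(x_0)-y_0)^2+\frac{2\dim W}{m+1}\qquad(w\in W).$$
Subtract $\mathbb E(f_\rho(x_0)-y_0)^2$ from both sides. $\square$

## 4. Approximation error estimates

Let $\mu_j\in(0,1]$ be the positive eigenvalues of $L_K$, with eigenfunctions $\varphi_j\in\mathcal H_K$ orthonormal in $L^2_\nu$. We choose the representatives $\varphi_j=\mu_j^{-1}L_K\varphi_j$, so that the $\sqrt{\mu_j}\varphi_j$ are orthonormal in $\mathcal H_K$. Put $g_j=\langle g,\varphi_j\rangle_\nu$ and $F_t=\sum_{\mu_j>t}\mu_j^rg_j\varphi_j$. Then
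$$\|f_\rho-F_t\|_\nu^2=\sum_{\mu_j\le t}\mu_j^{2r}g_j^2,\qquad\|F_t\|_K^2=\sum_{\mu_j>t}\mu_j^{2r-1}g_j^2.\tag{4.1}$$

The next lemma is the central estimate.

**Lemma 3.** *Let $\mathcal A$ be a $(\frac12,D)$-cell, and let $\eta\in B\mathcal A$ be a fixed function with $\|\eta p\|_2\le a$. Put $H=a\ell/D$. For $\ell$ independent inputs from $\rho_X$,*
$$\rho_X\{|\eta|>H\}\le\frac D\ell,\qquad\mathbb E\|\pi_H\eta-v(\mathcal A,B,H)\|_\ell^2\le\frac{5aB}{\sqrt D}.$$

**Proof.** By (1.3), $\int|\eta|\,d\rho_X\le a$. Markov's inequality gives the first claim.

For the second, write $K_x=K(\cdot,x)$ and let
$$\xi=\frac1\ell\sum_{i=1}^\ell\pi_H(\eta(x_i))K_{x_i}-\int\pi_H(\eta(x))K_x\,d\rho_X(x).$$
By independence,
$$\mathbb E\|\xi\|_K^2\le\frac1\ell\int(\pi_H\eta)^2d\rho_X\le\frac{Ha}\ell=\frac{a^2}D.$$
By (2.1), the reproducing property and Lemma 1,
$$\|\pi_H\eta-\pi_H\zeta\|_\ell^2\le\int(\pi_H\eta)(\eta-\zeta)\,p\,dx+\langle\xi,\eta-\zeta\rangle_K\le\|\eta p\|_2\frac{\sqrt5B}{\sqrt D}+2B\|\xi\|_K .$$
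Taking expectations finishes the proof. $\square$

**Proposition 2.** *If $p\le c_p$ and (1.2) holds, then $\mathbb E\min_{\alpha\in I}\|v^\alpha-f_\rho\|_\ell^2\le C\varepsilon$.*

**Proof.** Put $\eta_0=f_\rho$ if $r\ge1/2$, and $\eta_0=F_{t_0}$ otherwise. We claim that $\eta_0\in B_0\mathcal B_s$. For $r<1/2$ this follows from (4.1).

For $r\ge1/2$, let $T_\nu$ be $L_K$ acting on $\mathcal H_K$. Then $f_\rho$ has the representative $T_\nu^{r-1/2}u$ with $\|u\|_K\le R$. Since $T_\nu\le c_p^2T$ and powers with exponent in $[0,1]$ are operator monotone, $T_\nu^{2r-1}\le c_p^2T^{2r-1}$. Douglas' lemma [5] says that $AA^*\le c^2BB^*$ implies $A=BU$ with $\|U\|\le c$. This proves the claim.

Choose $\mathcal A_0$ containing $\eta_0/B_0$. Lemma 1 and (2.2) give
$$\mathbb E\|\eta_0-B_0h_{\mathcal A_0}\|_\ell^2\le5c_pB_0^2D^{-2s}\le C\varepsilon.\tag{4.2}$$
As $|f_\rho|\le1$, this settles the case $r\ge1/2$.

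Let $r<1/2$, and put $\eta_k=F_{t_k}-F_{t_{k-1}}$ for $1\le k\le J$. Then $\|\eta_k\|_K\le B_k$ and $\|\eta_kp\|_2\le a_k$. Choose $\mathcal A_k$ containing $\eta_k/B_k$, which determines $\alpha$. Set
$$G=\eta_0+\sum_{k=1}^J\pi_{H_k}\eta_k .$$
By (1.3) and (4.1),
$$\|f_\rho-\pi_1F_{t_J}\|_\rho^2\le2\int|f_\rho-F_{t_J}|\,d\rho_X\le Ct_J^r\le C\varepsilon.$$
By Lemma 3, $G=F_{t_J}$ outside a set of $\rho_X$-measure at most $\sum_kD_k/\ell\le C\varepsilon$. Hence $\|f_\rho-\pi_1G\|_\rho^2\le C\varepsilon$.

Since $\pi_1$ is a contraction, Minkowski's inequality, (4.2) and Lemma 3 yield
$$\big(\mathbb E\|\pi_1G-v^\alpha\|_\ell^2\big)^{1/2}\le C\sqrt\varepsilon+C\sum_{k=1}^J\Delta_k,\qquad\Delta_k^2=t_k^{2r-1/2}D_k^{-1/2}.$$
It remains to show that $\sum_k\Delta_k\le C\sqrt\varepsilon$ when $J\ge1$.

- If $r>1/4$, then $\Delta_k^2\le D^{-2r}2^{-k\beta/2}\le\varepsilon2^{-k\beta/2}$.
- If $r<1/4$, then $t_J>\varepsilon^{1/r}/2$ and $D\ge\ell\varepsilon=\varepsilon^{2-1/r}$. Thus $\Delta_k^2\le t_J^{-\beta}D^{-1/2}2^{-(J-k)\beta/2}\le2\varepsilon\,2^{-(J-k)\beta/2}$.
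- If $r=1/4$, then $(\sum_k\Delta_k)^2\le J^{5/2}D^{-1/2}\le C\ell^{-1/3}(\log e\ell)^{5/3}=C\varepsilon$.

Summing the geometric series in the first two cases completes the proof. $\square$

We turn to the Parzen window algorithm. The boundary argument in the next lemma is of the kind used in [11].

**Lemma 4.** *Under Assumption 1, $\mathbb E\|\hat p-p\|_\rho^2\le C(\sigma^{2\tau}+n^{-1}\sigma^{-d})$.*

**Proof.** By Definition 1, $\operatorname{Var}\hat p(x)\le C/(n\sigma^d)$. The bias is
$$\sigma^{-d}\int_X\Phi\Big(\frac x\sigma,\frac t\sigma\Big)(p(t)-p(x))\,dt-p(x)\sigma^{-d}\int_{\mathbb R^d\setminus X}\Phi\Big(\frac x\sigma,\frac t\sigma\Big)dt.$$
Its modulus is at most $C\sigma^\tau+C(1+b(x)/\sigma)^{-2}$, where $b(x)=\operatorname{dist}(x,\mathbb R^d\setminus X)$. Splitting dyadically in $b$ gives
$$\int(1+b/\sigma)^{-4}d\rho_X\le C\sum_{j\ge0}2^{-4j}(2^j\sigma)^{2\tau}\le C\sigma^{2\tau}.\qquad\square$$

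**Proposition 3.** *Under the hypotheses of Theorem 2, $\mathbb E\inf_{w\in W}\|w-f_\rho\|_\rho^2\le C\varepsilon_0$.*

**Proof.** Put
$$h_k=F_{\lambda\varepsilon_k^2},\qquad w=\sum_k\mathbf 1_{X_k}\Pi_kh_k,\qquad\Omega=\{x\in X:|\hat p(x)-p(x)|\le\varepsilon_0/2\}.$$
We bound $\int(w-f_\rho)^2d\rho_X$ over three regions.

On $\Omega\cap\{\hat p\le\varepsilon_0\}$ we have $w=0$ and $p\le3\varepsilon_0/2$. This region contributes at most $3\varepsilon_0/2$.

On $\Omega\cap X_k$ we have $\varepsilon_k/2\le p\le3\varepsilon_k$, so this set is empty unless $\varepsilon_k\le2c_p$. By (4.1), its contribution is at most
$$\frac{4V_p}{\varepsilon_k}\|f_\rho-h_k\|_\nu^2+6\varepsilon_k\lambda\|h_k\|_K^2\le C\sum_jg_j^2\mu_j^{2r}\min\Big\{\frac1{\varepsilon_k},\frac{\varepsilon_k\lambda}{\mu_j}\Big\}.$$
If $r=1/4$, the minima sum over $k$ to at most $4\sqrt{\lambda/\mu_j}$, giving a total of $C\sqrt\lambda=C\varepsilon_0$. Otherwise use $\min\{a,b\}\le a^{1-2r}b^{2r}$ to bound the total by
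$$C\lambda^{2r}\sum_{\varepsilon_k\le2c_p}\varepsilon_k^{4r-1}.$$
This is at most $C\lambda^{2r}=C\varepsilon_0$ for $r>1/4$, and at most $C\lambda^{2r}\varepsilon_0^{4r-1}=C\varepsilon_0$ for $r<1/4$.

For $X\setminus\Omega$, note that $n^{-1}\sigma^{-d}=\sigma^{2\tau}\le m^{-2}$. Lemma 4 gives $\mathbb E\rho_X(X\setminus\Omega)\le Cm^{-2}\varepsilon_0^{-2}$. By (4.1), $\|w\|_\infty^2\le R^2(m/\varepsilon_0)^{1-2r}$. The expected contribution is thus at most
$$C\varepsilon_0\,m^{-2+6\theta+(1+2\theta)(1-2r)}\le C\varepsilon_0\,m^{-(1-2\theta)(1-3\theta)}\le C\varepsilon_0,$$
where we used $2r\ge3\theta$ and $\theta\le1/4$. $\square$

## 5. Lower bound estimates

Fix Lipschitz densities $p_0,p_1$ with disjoint compact supports in $(0,1)^d$, each $p_i$ being a positive constant on a cube $U_i$. For $0<\kappa\le1/2$, the density
$$p=(1-\kappa)p_0+\kappa p_1$$
satisfies Assumption 1 for every $\tau$, with $c_p$ depending only on $d$.

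To place *$N$ bumps* in a box, cut it into $N$ congruent slabs. In each slab put an affine copy of a fixed nonzero continuous function with values in $[0,1]$ and compact support in $(0,1)^d$.

Take bumps $\chi_1,\dots,\chi_N$ in $U_0$ and $\chi_1',\dots,\chi_N'$ in $U_1$, and put $\phi_j=\chi_j'+\kappa\chi_j$. Then
$$\|\phi_j\|_\nu^2\asymp\kappa^2/N,\qquad\langle\chi_j,\phi_j\rangle_\nu\asymp\kappa/N,\qquad\|\phi_j\|_\rho^2\asymp\kappa/N,$$
and these quantities do not depend on $j$. The kernel $K=\sum_j\phi_j\otimes\phi_j$ satisfies $K(x,x)\le1$ and
$$L_K^r\chi_j=\Gamma\phi_j,\qquad\Gamma=\|\phi_j\|_\nu^{2r-2}\langle\chi_j,\phi_j\rangle_\nu\asymp\kappa^{2r-1}N^{-r}.\tag{5.1}$$
Throughout this section the outputs are $\pm1$, so $p$ and $f_\rho$ determine $\rho$.

**Proof of Theorem 3(i).** We use Assouad's method [17]. Let $N=\lceil m^{1-2\theta}\rceil$. Take $\kappa=1/2$ if $r\ge1/4$, and $\kappa=m^{-2\theta}/2$ otherwise. In both cases $\Gamma\asymp m^{-\theta}\kappa^{-1/2}$.

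Put $a=c_1m^{-\theta}\kappa^{-1/2}$ with $c_1$ so small that $a\le\min\{R\Gamma,1/2\}$. By (5.1), each
$$f_\omega=a\sum_j\omega_j\phi_j,\qquad\omega\in\{\pm1\}^N,$$
defines an admissible pair. The law of the inputs does not depend on $\omega$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is at most $Cma^2\kappa/N\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

Let $\hat\omega_j\in\{\pm1\}$ be the sign of $\langle\hat f,\phi_j\rangle_\rho$, and let $M$ count the indices with $\hat\omega_j\ne\omega_j$. For uniformly random $\omega$ we get $\mathbb EM\ge N/4$. So for some $\omega$, $M\ge N/8$ with probability at least $1/8$. On this event, Bessel's inequality gives
$$\|\hat f-f_\omega\|_\rho^2\ge Ma^2\|\phi_1\|_\rho^2\ge cm^{-2\theta}.\qquad\square$$

**Proof of Theorem 3(ii).** Let $\kappa=m^{-r}/2$, $N=\lceil m^{1-r}\rceil$ and $s=\kappa^{1/r-2}\le1$, so that $s\kappa\asymp1/N$. Put one bump $\chi_0$ in half of $U_0$, bumps $\chi_1,\dots,\chi_N$ in the other half, and one bump $\chi_0'$ in $U_1$. Now define
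$$\phi_0=\chi_0'+\kappa\chi_0,\qquad\phi_j=\chi_j\ \ (j\ge1),\qquad K=s\,\phi_0\otimes\phi_0+\sum_{j\ge1}\phi_j\otimes\phi_j .$$
As in (5.1), $L_K^r\chi_0=\Gamma_0\phi_0$ with $\Gamma_0\asymp s^r\kappa^{2r-1}=1$. So $f_\rho=a\phi_0$ is admissible for a small constant $a>0$.

Put $S_j=\sum_{i\le m}w_i\phi_j(x_i)^2$. The solution of (1.1) is $\sum_ju_j\phi_j$, where
$$u_0=\frac{\sum_iw_i\phi_0(x_i)y_i}{S_0+m\lambda/s},\qquad u_j=\frac{\sum_iw_i\phi_j(x_i)y_i}{S_j+m\lambda}\quad(j\ge1).$$

Let $\bar w=\min\{1,\sigma^{-d}\}+(m+n)^{-1}\sigma^{-d}$. We claim that
$$\mathbb E[w_i\mid x_i]\le C\bar w,\qquad\mathbb P(w_i\ge c_2\bar w\mid x_i)\ge\tfrac12\quad\text{when }x_i\in U_0.\tag{5.2}$$
The first bound holds for all $x_i$, by Definition 1 and $p\le c_p$. For the second, let $Z$ count the other inputs within distance $c_\Phi\sigma$ of $x_i$. Then $w_i\ge c_\Phi(1+Z)/((m+n)\sigma^d)$, and $Z$ is conditionally binomial with mean at least $c(m+n)\min\{1,\sigma^d\}$. Moreover, $1+Z\ge(1+\mathbb EZ)/9$ with probability at least $1/2$. This is trivial if $\mathbb EZ\le8$, and follows from Chebyshev's inequality otherwise. For unweighted ridge regression, (5.2) holds with $\bar w=1$.

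*Large $\lambda$.* By (5.2),
$$\mathbb Eu_0\le\frac{as\,\mathbb ES_0}{m\lambda}\le\frac{Ca\bar w}{N\lambda}.$$
If $\lambda\ge C_1\bar w/N$ with $C_1$ large enough, then $\mathbb Eu_0\le a/2$. The expected squared error is then at least $a^2\|\phi_0\|_\rho^2/4\ge cm^{-r}$.

*Small $\lambda$.* Suppose $\lambda<C_1\bar w/N$, and fix $j\ge1$. Put
$$V=\sum_{i\le m}\phi_j(x_i)^2,\qquad V'=\sum_{i\le m}\phi_j(x_i)^2\mathbf 1\{w_i\ge c_2\bar w\},\qquad v=\mathbb EV\asymp m/N.$$
Then $\mathbb EV'\ge v/2$ and $\mathbb E(V')^2\le v^2+v\le Cv^2$. The Paley–Zygmund inequality gives $\mathbb P(V'\ge v/4)\ge c_3>0$. By Markov's inequality, with probability at least $c_3/2$ we have both $V'\ge v/4$ and $V\le2v/c_3$. On this event $S_j\ge c_2\bar wv/4\ge cm\lambda$.

The outputs on the support of $\phi_j$ are fair signs. So on the same event, the Cauchy–Schwarz inequality gives
$$\mathbb E[u_j^2\mid\text{inputs}]=\frac{\sum_iw_i^2\phi_j(x_i)^2}{(S_j+m\lambda)^2}\ge\frac1V\Big(\frac{S_j}{S_j+m\lambda}\Big)^2\ge\frac{cN}m .$$
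The expected squared error is therefore at least $\sum_{j\ge1}\|\phi_j\|_\rho^2\,\mathbb Eu_j^2\ge cN/m\ge cm^{-r}$. $\square$

## 6. Learning rates and conclusion

**Proof of Theorem 1.** Propositions 1 and 2, with $\log|I|\le C\ell\varepsilon$, give
$$e_\ell:=\mathbb E\|\hat f_\ell-f_\rho\|_\rho^2\le C\Lambda_\ell^2\ell^{-2\theta}.$$
Let $Q$ be the least odd integer that is at least $32\log(2/\delta)$. If $Q>m_1/2$, then $m\le C\log(2/\delta)$, and the theorem holds because the error is at most $2$. Otherwise the block size for this $Q$ satisfies $m/(6Q)\le\ell\le m$.

Call a block *good* if its estimator has squared error at most $8e_\ell$. By the inequalities of Markov and Hoeffding, at least $3Q/4$ blocks are good with probability at least $1-e^{-Q/32}\ge1-\delta/2$.

Let $h^*$ be the pointwise median. At each $x$, at least $Q/2$ block estimators are at least as far from $f_\rho(x)$ as $h^*(x)$ is. On the above event, at least $Q/4$ of them are good. Summing over the good blocks and integrating gives
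$$\|h^*-f_\rho\|_\rho^2\le32e_\ell .$$

There are at most $m$ candidates $h$ in the final selection. For each, the variable $Y_h=(h(x)-y)^2-(f_\rho(x)-y)^2$ satisfies $|Y_h|\le4$, $\mathbb EY_h=\|h-f_\rho\|_\rho^2$ and $\mathbb EY_h^2\le16\,\mathbb EY_h$. Apply Bernstein's inequality on the remaining examples. With confidence $1-\delta/2$, every empirical mean of $Y_h$ differs from $\mathbb EY_h$ by at most $\frac12\mathbb EY_h+C\log(4m/\delta)/m$. Hence, with confidence $1-\delta$,
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le96e_\ell+\frac{C\log(4m/\delta)}m\le C\Lambda_m^2\Big(\frac{\log(2/\delta)}m\Big)^{2\theta}.$$
The last step uses $\log(2/\delta)\le m$ and $2\theta\le2/3$. $\square$

**Proof of Theorem 2.** Combine Lemma 2 and Proposition 3 with $\dim W\le m^{1-2\theta}$. $\square$

The minimax rate in the model of [11], taken uniformly over bounded kernels, is therefore $m^{-r/(2-2r)}$ for $r<1/4$ and $m^{-r/(2r+1)}$ for $1/4<r\le1$, whatever the number of unlabeled examples. Below $r=1/4$ it is governed by regions of low density.

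At $r=1/4$ the rate is $m^{-1/6}$ under the conditions of Theorem 2. With fewer unlabeled examples, our bounds differ by $(\log m)^{5/6}$, and we do not know whether a logarithm is necessary. The estimator of Theorem 1 searches an exponentially large set, and we have not minimized the number of unlabeled examples that the closed-form estimator requires.
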